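# A short convergence proof for Rayleigh quotient minimization with absolutely one-homogeneous functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Feld, Aujol, Gilboa and Papadakis for minimizing a ratio $J(u)/H(u)$ of absolutely one-homogeneous convex functionals. The usual analysis first shows, through a descent estimate and uniform bounds, that the increments tend to zero. Here we start by taking a limit, along iterates whose quotient approaches its infimum. The eigenvalue equation then follows from the signs of two scalar products. The proof covers every time step, every choice of subgradients and arbitrary semi-norms $J$ and $H$, including those with a common kernel.

## 1 Introduction

Balanced graph cuts and related problems in imaging lead to the minimization of a generalized Rayleigh quotient

$$R(u):=\frac{J(u)}{H(u)},\qquad H(u)>0, \tag{1.1}$$

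where $J,H:X\to\mathbb R$ are convex and absolutely one-homogeneous, and $X$ is a real Hilbert space of finite dimension. The associated nonlinear eigenvalue problem is

$$p=R(u)q,\qquad q\in\partial H(u),\quad p\in\partial J(u). \tag{1.2}$$

In (Feld, Aujol, Gilboa & Papadakis 2019) it is solved by a semi-explicit discretization of the flow $u_t=R(u)q-p$. Their main result, Theorem 2.1, states that a subsequence of the iterates and of their subgradients converges to a solution of (1.2).

Their proof rests on three lemmas. These bound the denominator uniformly, estimate each increment by the decrease of $R$, and sum the estimates to show that the increments vanish. The closest earlier analysis is that of (Bresson, Laurent, Uminsky & von Brecht 2012) for the ratio cut. It also obtains vanishing increments from an energy inequality and uniform bounds, and then proves that the algorithm is a closed set-valued map. Monotonicity and compactness are again the route taken in (Qi, Huang, Yang & Huang 2025).

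For related algorithms, Hein and Bühler (2010) and Jost, Setzer and Hein (2013) argue more briefly that a descent step from a cluster point would contradict the convergence of $R(u_k)$. As written, that argument does not relate such a step to those actually performed, and it does not follow the subgradients.

The proof below supplies this relation by taking the limit of an entire step. The principle is classical (Zangwill 1969), and was applied to differences of convex functions in (Sriperumbudur & Lanckriet 2012). Looking at the lowest value of a Lyapunov function on a limit set is also a known device, see e.g. (Benaïm, Hofbauer & Sorin 2005). We borrow these ideas, but use no result from any of these works.

### 1.1 Contributions and plan of the paper

1. We prove the theorem from one sign test on a single step. The proof needs no monotonicity lemma, no estimate of the increments, no summation and no proof that $u_{k+1}-u_k\to0$.
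2. We check that $R$ is defined at the limit when $H$ is only a semi-norm. The setting of Feld et al. allows this case, but their proof obtains positivity of $H$ from the equivalence of norms. Qi et al. assume that numerator and denominator have no common nonzero root.

The complete proof is in Section 2. Section 3, which is not needed for it, shows that the argument also handles the modified flows of Feld et al. and inexact steps.

### 1.2 Notations and setting

We write $\langle\cdot,\cdot\rangle$ for the inner product of $X$ and $\|\cdot\|_2$ for its norm. As usual, $p\in\partial J(u)$ means that $J(z)\ge J(u)+\langle p,z-u\rangle$ for all $z$. The following standard facts hold for $J$, and likewise for $H$.

**Properties 1.1.**

1. *$J$ is a Lipschitz continuous semi-norm.*
2. *$p\in\partial J(u)$ if and only if*
$$\langle p,u\rangle=J(u)\qquad\text{and}\qquad\langle p,z\rangle\le J(z)\quad\forall z\in X. \tag{1.3}$$
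3. *The subgradients of $J$ form a bounded set, and the relation $p\in\partial J(u)$ is preserved under limits.*

*Proof.* Convexity and homogeneity give the triangle inequality, and expanding in a basis gives $J\le L\|\cdot\|_2$ for some $L$. Taking $z=0$ and $z=2u$ in the subgradient inequality gives $\langle p,u\rangle=J(u)$, whence point 2. The conditions (1.3) are closed, and $z=p$ gives $\|p\|_2\le L$. $\square$

## 2 Convergence of the scheme

The iteration of Feld et al., run without its stopping test, is

$$\begin{cases}u_{k+1/2}=u_k+dt\,\big(R(u_k)q_k-p_{k+1/2}\big),& q_k\in\partial H(u_k),\quad p_{k+1/2}\in\partial J(u_{k+1/2}),\\[2pt] u_{k+1}=u_{k+1/2}/\|u_{k+1/2}\|_2 .\end{cases} \tag{2.1}$$

Its first line is the optimality condition of the strongly convex problem in Algorithm 1.

---

**Algorithm 1** (Feld et al. 2019)

**Data:** $dt>0$, and $u_0$ with $\|u_0\|_2=1$ at which $R$ is defined, i.e. $H(u_0)>0$.

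**For** $k=0,1,2,\dots$, choose any $q_k\in\partial H(u_k)$ and set

$$u_{k+1/2}=\operatorname*{argmin}_{z\in X}\ \frac{\|z-u_k\|_2^2}{2dt}-R(u_k)\langle q_k,z\rangle+J(z),\qquad u_{k+1}=\frac{u_{k+1/2}}{\|u_{k+1/2}\|_2}.$$

---

We call $(u,v,p,q,\lambda)$ a *step* if $\lambda\ge0$ and

$$v=u+dt\,(\lambda q-p),\qquad q\in\partial H(u),\qquad p\in\partial J(v),\qquad J(u)=\lambda H(u). \tag{2.2}$$

Each $(u_k,u_{k+1/2},p_{k+1/2},q_k,R(u_k))$ is a step. By Properties 1.1, a limit of steps is a step.

**Lemma 2.1** (Sign test). *In any step:*

1. $\|v\|_2\ge\|u\|_2$.
2. *If $J(v)\ge\lambda H(v)$, then $p=\lambda q$ and $v=u$.*

*Proof.* Let $d=\lambda q-p$, so that $v=u+dt\,d$. By (1.3),

$$\langle d,u\rangle\ge\lambda H(u)-J(u)=0,\qquad\qquad\langle d,v\rangle\le\lambda H(v)-J(v).$$

The first inequality gives point 1 on expanding $\|u+dt\,d\|_2^2$. If $J(v)\ge\lambda H(v)$, then $dt\,\|d\|_2^2=\langle d,v\rangle-\langle d,u\rangle\le0$, so $d=0$. $\square$

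In particular the algorithm is well defined. Indeed, if $H(u_k)>0$ and $H(u_{k+1/2})=0$, point 2 would give $u_{k+1/2}=u_k$, which is absurd.

**Theorem 2.1** (Convergence). *Every sequence generated by Algorithm 1 has a subsequence along which $u_k\to u$, $p_{k+1/2}\to p$ and $q_k\to q$, where $\|u\|_2=1$, $H(u)>0$ and*

$$p=R(u)q,\qquad q\in\partial H(u),\quad p\in\partial J(u).$$

*Proof.* Let $\lambda=\inf_kR(u_k)$. Since $u_{k+1/2}$ is a multiple of $u_{k+1}$,

$$J(u_{k+1/2})\ge\lambda H(u_{k+1/2})\qquad\text{for all }k. \tag{2.3}$$

If the infimum is attained at some $k$, Lemma 2.1 gives $u_{k+1}=u_k$, so it is attained at all later indices. Attained or not, it is therefore the limit of $R(u_k)$ along a subsequence. By boundedness we may assume that along this subsequence $u_k\to u$, $p_{k+1/2}\to p$ and $q_k\to q$, with $\|u\|_2=1$.

Then $u_{k+1/2}\to v:=u+dt(\lambda q-p)$. The limit $(u,v,p,q,\lambda)$ is a step, and $J(v)\ge\lambda H(v)$ by (2.3). Lemma 2.1 gives $v=u$ and

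$$p=\lambda q,\qquad q\in\partial H(u),\qquad p\in\partial J(u),\qquad J(u)=\lambda H(u).$$

This is the claim provided $H(u)>0$. When $H$ is a norm, the proof ends here.

In general, suppose that $H(u)=0$. Then $J(u)=0$ too, so by (1.3) with $z=\pm u$, all subgradients of $J$ and $H$ are orthogonal to $u$. Since $\|u_{k+1/2}\|_2\ge1$ by Lemma 2.1, we get for every $k$

$$|\langle u_{k+1},u\rangle|\le|\langle u_{k+1/2},u\rangle|=|\langle u_k,u\rangle|.$$

As $\langle u_k,u\rangle\to1$ along the subsequence, it follows that $|\langle u_0,u\rangle|\ge1$. Both are unit vectors, so $u_0=\pm u$, contradicting $H(u_0)>0$. $\square$

**Remark 2.1.** Point 1 of Lemma 2.1, which was used only for semi-norms, is observed in (Feld et al. 2019, Lemma 2.1). Point 2 is the qualitative part of the energy inequality in (Bresson et al. 2012, Lemma 1). The simplification is that this qualitative part, applied at the limit, suffices. Moreover, since $p$ and $q$ are carried along in (2.2), no continuity property of the proximal map is needed. What we forgo is the bound on $\sum_k\|u_{k+1/2}-u_k\|_2^2$, which is not part of the theorem.

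**Remark 2.2.** The monotonicity and compactness lemmas of Feld et al. can be recovered afterwards. Lemma 2.1 rules out $R(u_{k+1})>R(u_k)$, so the whole sequence $R(u_k)$ tends to $\lambda$. The extraction in the proof can thus be made inside any given subsequence. Hence every cluster point solves (1.2) with the same eigenvalue, and $u_{k+1}-u_k\to0$.

## 3 Modified flows

The limit argument links consecutive steps only through their quotients. It therefore applies when the normalization is changed, and even when descent fails.

**Proposition 3.1** (General updates). *Let the $u_k$ lie in a compact set $S$ on which $H>0$. Suppose that the first line of (2.1) holds with time steps $dt_k\in[a,b]\subset(0,\infty)$, and that*

$$J(u_{k+1/2})\ge R(u_{k+1})H(u_{k+1/2})-\varepsilon_k,\qquad\varepsilon_k\to0. \tag{3.1}$$

*Then a subsequence of $(u_k,p_{k+1/2},q_k)$ converges to a solution $(u,p,q)$ of (1.2) with $u\in S$.*

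*Proof.* As $R$ is bounded on $S$, $\lambda=\liminf_kR(u_k)$ is finite. Take a subsequence along which $R(u_k)\to\lambda$ and $u_k$, $p_{k+1/2}$, $q_k$, $dt_k$ converge. The limit is a step $(u,v,p,q,\lambda)$ with positive time step and $\lambda=R(u)$. By (3.1) and the choice of $\lambda$ we have $J(v)\ge\lambda H(v)$, and Lemma 2.1 concludes. $\square$

### 3.1 Inexact steps

Let $H$ be a norm. Suppose that $u_{k+1}$ is obtained by normalizing a nonzero approximation $z_k$ of $u_{k+1/2}$, with $z_k-u_{k+1/2}\to0$. Then $J(z_k)=R(u_{k+1})H(z_k)$. This implies (3.1), since $J$ and $H$ are Lipschitz and $R$ is bounded. Taking for $S$ the unit sphere, we see that Theorem 2.1 remains true, even if the errors are not summable.

### 3.2 Removing the mean

Let $X=\mathbb R^N$ and $J(\mathbf 1)=0$, and let $u_0$ have zero mean. Scheme (3.2) of Feld et al. replaces $q_k$ by $q_k-\bar q_k$, where the bar denotes the mean. By (1.3), all subgradients of $J$ have zero mean, and this scheme is (2.1) for the restrictions of $J$ and $H$ to $\mathbf 1^\perp$. We apply Theorem 2.1 in that space and extract once more, so that $q_k\to q\in\partial H(u)$. This gives $p=R(u)(q-\bar q)$, the relation proved in their Appendix A.

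### 3.3 Cheeger cut flows

Let $J(u)=\sum_{i,j}w_{ij}|u_i-u_j|$ on a connected weighted graph. Algorithm 2 of Feld et al. minimizes $J(u)/\|u\|_1$ over unit vectors of zero median. It uses subgradients $q_k\in\partial\|\cdot\|_1(u_k)$ of zero mean, and subtracts the median of $u_{k+1/2}$ before normalizing. Its two variants have time steps $dt_k=dt$ and $dt_k=dt/J(u_k)$.

Define

$$H(u)=\min_{c\in\mathbb R}\|u-c\mathbf 1\|_1,\qquad S=\{u:\ \|u\|_2=1,\ H(u)=\|u\|_1\}.$$

The minimum is attained at a median, so $u_k\in S$. Since $q_k$ has zero mean, (1.3) gives $q_k\in\partial H(u_k)$. The set $S$ is compact and contains no constant vector, so $J$ and $H$ are positive on it, and the $dt_k$ lie in a compact subset of $(0,\infty)$. Both functionals are unchanged by adding constants, so (3.1) holds with $\varepsilon_k=0$.

Proposition 3.1 now applies, and $q\in\partial\|\cdot\|_1(u)$ by closedness. This proves their Theorem 4.1 for both variants.

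## 4 Conclusion

The convergence theorem for Algorithm 1 follows from two observations. A step that does not lower the quotient is stationary, and a limit of steps taken at the lowest level of the sequence cannot lower the quotient. No quantitative control of the iterates is required, and for this reason the same proof covers the modified and inexact schemes.
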